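\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{A Short Proof of the Capacity of Multi-Server Private Linear
Computation with Joint Privacy, and a Correction for Individual Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits multi-server Private Linear Computation. There are $N\ge 2$ non-colluding servers that all hold the same $K$ independent uniform messages, and a user needs a linear combination of $D$ of them, with uniformly random support and nonzero coefficients. Esmati and Heidarzadeh showed that if the support must be hidden as a whole (joint privacy), then the capacity, taken over all fields and message lengths, is $(1+1/N+\dots+1/N^{K-D})^{-1}$. Their proof imports a converse for retrieval with side information and the private computation scheme of Sun and Jafar. We give a short proof that imports neither. The converse iterates one entropy inequality. In the scheme, each server returns a sum of wedge products, decoding is one identity, and privacy holds because every query is uniformly distributed. The scheme works over every field with at least $K$ elements, and needs messages of length $N^{K-D+1}$ instead of $N^{\binom{K}{D}}$. We also show that the capacity $(1+1/N+\dots+1/N^{\lceil K/D\rceil-1})^{-1}$ claimed in the same work for individual privacy is incorrect for $(N,K,D)=(2,5,2)$. We prove that it is correct when $D$ divides $K$ and the download is measured as the sum of the entropies of the answers.
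\end{abstract}

\section{Introduction}
This work concerns \emph{multi-server Private Linear Computation}, as formulated by Esmati and Heidarzadeh~\cite{EH}. A dataset of $K$ messages is replicated on $N$ servers. A user needs one linear combination of $D$ of the messages, and wants to download as little as possible without telling any single server which messages are involved. In \emph{Jointly-Private Linear Computation (JPLC)}, a server must learn nothing about the set of these $D$ messages. In \emph{Individually-Private Linear Computation (IPLC)}, it must only learn nothing about whether any one given message belongs to that set.

The main theorem of~\cite{EH} (Theorem~1 there) states that the capacity of JPLC is $(1+1/N+\dots+1/N^{K-D})^{-1}$. Kazemi and Sprintson~\cite{KS} obtained the same result by the same route. In both works, the converse is a reduction from Private Information Retrieval (PIR) with private side information, whose capacity is taken from~\cite{CWJ}. For achievability, a Reed--Solomon code is used to form $K-D+1$ coded messages, whose span contains $\binom{K}{D}$ candidate combinations, one for each support. The private computation scheme of Sun and Jafar~\cite{SJPC} is then run on these candidates.

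Most of the difficulty lies in this last step. The scheme of~\cite{SJPC} first treats the candidates as separate messages. It then needs an index assignment, a sign assignment, a proof that enough of the signed sums are redundant, and a proof that the signs reveal nothing. Later schemes of this kind also use sign assignment and redundancy removal~\cite{OLRK,Gholami}. The simpler scheme of~\cite{MM} is optimal for two servers and binary coefficients, but not in general.

The second theorem of~\cite{EH} states a capacity formula for IPLC. Its converse is deduced from a bound for PIR with side information~\cite{LG}, which Wang, Heidarzadeh, and Sprintson later showed to be false~\cite{WHS}.

\subsection{Main Contributions}
First, we prove the JPLC capacity theorem for all $N,K,D$, using only basic properties of entropy and of exterior powers. The entire proof is in Section~\ref{sec:joint}. A query consists of vectors $g_1,\dots,g_K$ in a space of dimension $K-D+1$ and a uniformly random linear isomorphism $L$. The answer to it is
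\[
g_1\wedge L(X_1)+\dots+g_K\wedge L(X_K),
\]
where $X_1,\dots,X_K$ are the messages. The candidates are never listed, so there is no redundancy to find or remove. There are no indices or signs to assign, and the download is counted by the binomial theorem.

Second, we examine the IPLC theorem of~\cite{EH}. It is false as stated: we exceed the claimed capacity for $(N,K,D)=(2,5,2)$. We reprove its achievability part in full. We prove its converse when $K\le 2D$, and also when $D\mid K$ provided that the download is the sum of the entropies of the answers.

Several ingredients come from earlier work. The JPLC converse is the induction of Sun and Jafar~\cite{SJPIR} (see also~\cite{CWJ}), applied directly. The Reed--Solomon step is due to~\cite{HKS}, and we use it in the form given in~\cite{KS}. Our scheme keeps the layered structure of~\cite{SJPIR,SJPC}, in which interference downloaded from the other servers in one layer is cancelled in the next. It can be read as a coordinate-free form of the scheme of~\cite{SJPC}, built on the span of the candidates instead of on their list. Random invertible matrices are used for privacy in~\cite{SJT}. Exterior powers have been used for regenerating codes~\cite{DLW} and for building query spaces against colluding servers~\cite{STXZ}. We do not know of an earlier proof of the capacity of private computation that uses them.

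\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $H(\cdot)$ is entropy in bits. For real $x\ge 1$, let
\[
\Phi(x)\triangleq\frac{1-1/N}{1-N^{-x}},
\]
so that $\Phi(J)=(1+1/N+\dots+1/N^{J-1})^{-1}$ for every integer $J\ge1$.

\section{Problem Setup}\label{sec:setup}
\subsection{Models and Assumptions}
The model is that of~\cite{EH}. Fix integers $N\ge2$ and $1\le D\le K$, a prime power $q$, and a message length $T\ge1$. Let $B\triangleq T\log_2q$. Each of $N$ non-colluding servers holds the messages $X_1,\dots,X_K\in\F_q^T$. For $S\subseteq[K]$, let $X_S=(X_i)_{i\in S}$. The user's \emph{demand} is $Z=\sum_{i\in W}v_iX_i$, with \emph{support} $W$ and \emph{coefficient vector} $V=(v_i)_{i\in W}$. The assumptions are:
\begin{enumerate}
\item The messages are independent and uniform on $\F_q^T$.
\item $W$ is a uniform $D$-subset of $[K]$, and $V$ is uniform on $(\F_q^\times)^D$.
\item $W$, $V$, and $X_{[K]}$ are independent.
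\end{enumerate}

\subsection{Privacy and Recoverability Conditions}
From $W$, $V$, and private randomness independent of the messages, the user forms queries $Q_{[N]}=(Q_1,\dots,Q_N)$. Server $n$ sees only $Q_n$, and returns an answer $A_n$ that is a function of $Q_n$ and the messages. The two notions of privacy are:
\begin{itemize}
\item \emph{Joint Privacy:} for every $n$, the query $Q_n$ is independent of $W$.
\item \emph{Individual Privacy:} for every $n$ and every $i\in[K]$, the query $Q_n$ is independent of the event $\{i\in W\}$.
\end{itemize}
\emph{Recoverability} means that $Z$ is determined by $A_{[N]}$, $Q_{[N]}$, $W$, and $V$.

\subsection{Problem Statement}
A JPLC (IPLC) protocol is one that satisfies recoverability and joint (individual) privacy. Its \emph{rate} is $B$ divided by its download cost. The \emph{capacity} is the supremum of the rate over all protocols, all $q$, and all $T$.

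Two download costs appear in the literature on this problem. The formula in~\cite{EH} is the \emph{pooled cost} $H(A_{[N]})$, while~\cite{KS} uses the \emph{sum cost} $\sum_nH(A_n)$. The pooled cost is at most the sum cost. If the answers have fixed lengths, both are at most the number of downloaded bits.

\section{Main Results}
Theorem~\ref{thm:joint} is \cite[Theorem~1]{EH}, with a shorter message length. Theorem~\ref{thm:ind} corrects \cite[Theorem~2]{EH}. They are proved in Sections~\ref{sec:joint} and~\ref{sec:ind}.

\begin{theorem}\label{thm:joint}
For all $N\ge2$ and $1\le D\le K$, and under either cost, the capacity of JPLC is
\[
\Phi(K-D+1)=\left(1+\frac1N+\dots+\frac1{N^{K-D}}\right)^{-1}.
\]
It is attained whenever $q\ge K$ and $T$ is a multiple of $N^{K-D+1}$.
\end{theorem}

For the converse, we reveal the messages one at a time and track the entropy left in the answers. For achievability, we attach a vector to each message so that the coefficients of the demand are the values of a secret linear functional on these vectors. The kernel of the functional splits each answer into two parts. One part is pure interference. The other is a piece of the demand minus interference supplied by the other servers.

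\begin{remark}
The schemes in~\cite{EH,KS} take $q\ge K$ and $T$ a multiple of $N^{\binom KD}$. Since $\binom KD\ge K-D+1$, Theorem~\ref{thm:joint} covers all such $q$ and $T$.
\end{remark}

Let $R\triangleq K\bmod D$. The claim in \cite[Theorem~2]{EH} is that the capacity of IPLC equals $\Phi(\lceil K/D\rceil)$ whenever $R=0$ or $R\mid D$.

\begin{theorem}\label{thm:ind}
Suppose that $R=0$ or $R\mid D$. Under either cost, the capacity of IPLC is at least $\Phi(\lceil K/D\rceil)$. Moreover:
\begin{itemize}
\item[(a)] If $K\le 2D$, equality holds under either cost.
\item[(b)] If $R=0$, equality holds under the sum cost.
\item[(c)] If $(N,K,D)=(2,5,2)$, equality fails under both costs: the capacity is at least $3/5$, whereas $\Phi(3)=4/7$.
\end{itemize}
\end{theorem}

The lower bound uses the same scheme with other vectors. For part~(b), we reveal each message independently with probability $p$ and derive a differential inequality in $p$. Part~(c) is an explicit binary protocol.

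\begin{remark}
For $K>2D$, we do not determine the capacity of IPLC when $R\neq0$, and we do not prove part~(b) for the pooled cost.
\end{remark}

\section{Proof of Theorem~\ref{thm:joint}}\label{sec:joint}

\subsection{Converse Proof}
Consider any protocol that satisfies recoverability. Let $\theta=(W,V,Q_{[N]})$, and let $H_\theta$ denote entropy given the realized value of $\theta$. Given this value, the messages are still independent and uniform, and $A_n$ is a function of them that is determined by $Q_n$. For $S\subseteq[K]$, define the random variable
\[
h(S)\triangleq\frac1B\sum_{n=1}^N H_\theta(A_n\mid X_S).
\]
It is nonnegative and nonincreasing in $S$, and $h([K])=0$. The $n$th term depends on $\theta$ only through $Q_n$. Hence, for any event $\mathcal E$ of positive probability that is independent of each single query,
\begin{equation}\label{eq:priv}
\Ex[h(S)\mid\mathcal E]=\Ex\,h(S).
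\end{equation}

\begin{lemma}\label{lem:step}
For every value of $\theta$ and every $S$ with $W\not\subseteq S$,
\[
h(S)\ \ge\ \frac1B H_\theta(A_{[N]}\mid X_S)\ \ge\ 1+\frac1N\,h(S\cup W).
\]
\end{lemma}

\begin{proof}
The first inequality is subadditivity. The demand $Z$ is a function of the answers, and also a function of $X_W$. It is uniform and independent of $X_S$, because it involves a message outside $S$. So, for every $n$,
\[
H_\theta(A_{[N]}\mid X_S)=B+H_\theta(A_{[N]}\mid X_S,Z)\ge B+H_\theta(A_n\mid X_{S\cup W}).
\]
Averaging over $n$ gives the second inequality.
\end{proof}

Taking $S=\emptyset$ and averaging over $\theta$, we obtain
\begin{equation}\label{eq:pooled}
H(A_{[N]})\ge B\Bigl(1+\frac1N\,\Ex\,h(W)\Bigr).
\end{equation}

\begin{lemma}\label{lem:jconv}
For all $q$ and $T$, and under either cost, every JPLC protocol has rate at most $\Phi(K-D+1)$.
\end{lemma}

\begin{proof}
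Let $|S|\ge D$ and $i\notin S$. Choose a $D$-set $W_0$ with $i\in W_0\subseteq S\cup\{i\}$, and average Lemma~\ref{lem:step} over the event $\{W=W_0\}$. By joint privacy, \eqref{eq:priv} applies to this event, so
\[
\Ex\,h(S)\ge1+\frac1N\,\Ex\,h(S\cup\{i\}).
\]
Start from any $D$-set $S$ and add the other $K-D$ indices one at a time. Together with~\eqref{eq:priv}, this gives
\[
\Ex[h(W)\mid W=S]=\Ex\,h(S)\ge\sum_{j=0}^{K-D-1}N^{-j}.
\]
By~\eqref{eq:pooled}, the pooled cost, and hence the sum cost, is at least $B\sum_{j=0}^{K-D}N^{-j}$.
\end{proof}

\subsection{Achievability Scheme}\label{sec:scheme}
Let $E=\F_q^J$ with $J\ge1$. We use the following textbook facts about its exterior powers $\Lambda^kE$, which hold over every field \cite[Ch.~XIX]{Lang}. The product $\wedge$ is bilinear and associative, and $y\wedge y=0$ and $y\wedge z=-z\wedge y$ for $y,z\in E$. For any basis $b_1,\dots,b_J$ of $E$, the $\binom Jk$ products $b_{j_1}\wedge\dots\wedge b_{j_k}$ with $j_1<\dots<j_k$ form a basis of $\Lambda^kE$. Here $\Lambda^0E=\F_q$, and we set $\Lambda^{-1}E=0$. In particular, if $E_0\subset E$ is a hyperplane and $u\notin E_0$, then every element of $\Lambda^kE$ has a unique expression
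\begin{equation}\label{eq:split}
a+u\wedge b,\qquad a\in\Lambda^kE_0,\quad b\in\Lambda^{k-1}E_0.
\end{equation}

An element of $(\Lambda^kE)^r$ is a list of $r$ elements of $\Lambda^kE$, and all operations on lists are entrywise. Define the public space
\[
\cM\triangleq\bigoplus_{k=0}^J(\Lambda^kE)^{(N-1)^k},\qquad
\dim\cM=\sum_{k=0}^J\binom Jk(N-1)^k=N^J.
\]
We take $T=N^J$. If $T$ is a multiple of $N^J$, the same queries are applied to each segment of this length.

The scheme starts from vectors $\gamma_1,\dots,\gamma_K\in E$ and a linear functional $c$ on $E$ such that
\begin{equation}\label{eq:support}
c(\gamma_i)\ne0\iff i\in W.
\end{equation}
These are chosen in Lemma~\ref{lem:jach}. The scheme has three steps.

\medskip
\textbf{Step 1:} The user sets $\lambda_i=v_i/c(\gamma_i)$ for $i\in W$, and draws $\lambda_i\in\F_q^\times$ independently and uniformly for $i\notin W$. Let $g_i=\lambda_i\gamma_i$. Then $Z=\sum_{i=1}^Kc(g_i)X_i$.

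\medskip
\textbf{Step 2:} Let $E_0=\ker c$, and fix $u\in E$ with $c(u)=1$. Independently of Step~1, the user draws a uniformly random linear isomorphism
\begin{equation}\label{eq:pieces}
\F_q^T\longrightarrow\bigoplus_{n=1}^N\bigoplus_{k=0}^J(\Lambda^kE_0)^{(N-1)^k},
\qquad x\longmapsto\bigl(x[n,k]\bigr)_{n,k}.
\end{equation}
This is possible because the right side has dimension $N\sum_k\binom{J-1}k(N-1)^k=N^J$. We call the lists $x[n,k]$ the \emph{pieces} of $x$. Note that $x[n,J]=0$, since $\dim E_0=J-1$.

For $k\ge1$, let $x^*[n,k]$ be the concatenation of the $N-1$ pieces $x[m,k-1]$ with $m\ne n$, in increasing order of $m$. It is a list of $(N-1)^k$ elements of $\Lambda^{k-1}E_0$. Let $x^*[n,0]=0$. Define $L_n:\F_q^T\to\cM$ by
\[
L_n(x)\triangleq\bigl(x[n,k]+u\wedge x^*[n,k]\bigr)_{k=0}^J.
\]
The user sends $Q_n=(g_1,\dots,g_K,L_n)$ to server $n$, with $L_n$ written as a matrix in fixed public bases.

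\medskip
\textbf{Step 3:} Server $n$ returns
\[
A_n=\sum_{i=1}^Kg_i\wedge L_n(X_i).
\]

\begin{lemma}\label{lem:scheme}
Fix $W$, $\gamma_1,\dots,\gamma_K$, and $c$ satisfying~\eqref{eq:support}, and let $V$ be uniform. Then:
\begin{itemize}
\item[(i)] The answers consist of $T/\Phi(J)$ symbols in total.
\item[(ii)] The user can recover $Z$.
\item[(iii)] For each $n$, the tuple $(\lambda_1,\dots,\lambda_K,L_n)$ is uniform on $(\F_q^\times)^K\times\{\text{isomorphisms }\F_q^T\to\cM\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The $k$th component of $A_n$ lies in $(\Lambda^{k+1}E)^{(N-1)^k}$. So each answer has
\[
\sum_{k=0}^{J-1}\binom J{k+1}(N-1)^k=\frac{N^J-1}{N-1}
\]
symbols, and $N$ times this number is $T/\Phi(J)$.

(ii) Write $g_i=c(g_i)u+f_i$ with $f_i\in E_0$, and define the interference terms
\[
I[n,k]\triangleq\sum_if_i\wedge X_i[n,k],\qquad I^*[n,k]\triangleq\sum_if_i\wedge X_i^*[n,k].
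\]
Since $u\wedge u=0$ and $f_i\wedge u=-u\wedge f_i$, the $k$th component of $A_n$ is
\[
\sum_i\bigl(c(g_i)u+f_i\bigr)\wedge\bigl(X_i[n,k]+u\wedge X_i^*[n,k]\bigr)
=I[n,k]+u\wedge\bigl(Z[n,k]-I^*[n,k]\bigr).
\]
Each entry of this list has the form~\eqref{eq:split}. The user therefore reads off $I[n,k]$ and $Z[n,k]-I^*[n,k]$ for all $n$ and $k$. Now $I^*[n,0]=0$, and for $k\ge1$ the list $I^*[n,k]$ is the concatenation of the known lists $I[m,k-1]$, $m\ne n$. So the user obtains every piece of $Z$, and hence $Z$.

(iii) By~\eqref{eq:split}, $L_n(x)$ determines $x[n,k]$ and $x^*[n,k]$ for $0\le k\le J$, and thus every piece of $x$. The map from the pieces to $L_n(x)$ is therefore injective, and it is an isomorphism because $\dim\cM=N^J$. This map depends only on $c$, $u$, and $n$. So $L_n$ is the uniformly random isomorphism~\eqref{eq:pieces} followed by a fixed isomorphism, and is itself uniform. The $\lambda_i$ are independent and uniform on $\F_q^\times$ because the $v_i$ are, and they are independent of $L_n$.
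\end{proof}

\begin{lemma}\label{lem:jach}
If $q\ge K$ and $N^{K-D+1}$ divides $T$, there is a JPLC protocol of rate $\Phi(K-D+1)$.
\end{lemma}

\begin{proof}
Take $J=K-D+1$. Fix distinct $\omega_1,\dots,\omega_K\in\F_q$, and let $\gamma_i=(1,\omega_i,\dots,\omega_i^{K-D})$. The polynomial $P(t)=\prod_{j\notin W}(t-\omega_j)$ has degree $K-D$, so its coefficients define a functional $c$ with $c(\gamma_i)=P(\omega_i)$. Thus~\eqref{eq:support} holds, and Lemma~\ref{lem:scheme} gives the rate and recoverability. The $\gamma_i$ do not depend on $W$. By Lemma~\ref{lem:scheme}(iii), the query $Q_n$ has the same distribution for every $W$, which is joint privacy.
\end{proof}

Lemmas~\ref{lem:jconv} and~\ref{lem:jach} prove Theorem~\ref{thm:joint}.

\section{Proof of Theorem~\ref{thm:ind}}\label{sec:ind}

\subsection{Converse Proof}
Under individual privacy, \eqref{eq:priv} applies to the events $\{i\in W\}$ and, if $K>D$, to their complements. The next two lemmas give the upper bounds in parts~(a) and~(b).

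\begin{lemma}
If $K\le2D$, then under either cost every IPLC protocol has rate at most $\Phi(\lceil K/D\rceil)$.
\end{lemma}

\begin{proof}
For $K=D$ this is immediate from~\eqref{eq:pooled}. Let $K>D$ and $S_i=[K]\setminus\{i\}$. By monotonicity, \eqref{eq:priv}, and Lemma~\ref{lem:step},
\[
\Ex[h(W)\mid i\notin W]\ge\Ex[h(S_i)\mid i\notin W]=\Ex[h(S_i)\mid i\in W]\ge1.
\]
Every support misses exactly $K-D$ indices, and $\Pr(i\notin W)=(K-D)/K$. So the average of the left side over $i\in[K]$ is $\Ex\,h(W)$. By~\eqref{eq:pooled}, both costs are at least $B(1+1/N)$.
\end{proof}

\begin{lemma}
For all $1\le D\le K$, under the sum cost, every IPLC protocol has rate at most $\Phi(K/D)$.
\end{lemma}

\begin{proof}
Let $\delta(S)\triangleq1-(1-1/N)h(S)$. Then $\delta$ is nondecreasing, $\delta([K])=1$, and Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:delta}
\delta(S)\le\frac1N\,\delta(S\cup W)\qquad\text{whenever }W\not\subseteq S.
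\end{equation}
Now let $S$ contain each index independently with probability $p$, independently of $\theta$. Define
\[
G(p)=\Ex\,\delta(S),\qquad
\beta_i=\Ex\,\delta(S\setminus\{i\}),\qquad
d_i=\Ex\bigl[\delta(S\cup\{i\})-\delta(S\setminus\{i\})\bigr].
\]
As a function of the inclusion probability of index $i$ alone, $\Ex\,\delta(S)$ is affine with intercept $\beta_i$ and slope $d_i$. Hence
\begin{equation}\label{eq:russo}
G=\beta_i+p\,d_i,\qquad G'=\sum_{i=1}^Kd_i.
\end{equation}
(The second identity is the Margulis--Russo formula; see~\cite{Russo}.)

Fix $i$ and condition on $i\in W$. By~\eqref{eq:priv}, applied to each value of $S$, this changes neither $\beta_i$ nor $d_i$. Let $b_i=\Ex[\delta(S\cup W)\mid i\in W]$. Applying~\eqref{eq:delta} to $S\setminus\{i\}$ gives $b_i\ge N\beta_i$.

The increment $\delta(S\cup\{i\})-\delta(S\setminus\{i\})$ is always nonnegative. On the event $W\setminus\{i\}\subseteq S$ we have $S\cup\{i\}=S\cup W$, so by~\eqref{eq:delta} the increment is at least $(1-1/N)\,\delta(S\cup W)$. Given $\theta$, this event has probability $p^{D-1}$ and is independent of the set $S\cup W$. Therefore
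\[
d_i\ge(1-1/N)\,p^{D-1}b_i\ge(N-1)\,p^{D-1}\beta_i.
\]
Let $y(p)=1+(N-1)p^D$. Substituting $\beta_i=G-p\,d_i$ gives $y\,d_i\ge y'G/D$. Summing over $i$ and using~\eqref{eq:russo} gives $yG'\ge(K/D)\,y'G$. So $G\,y^{-K/D}$ is nondecreasing on $[0,1]$. Comparing its values at $0$ and $1$,
\[
1-(1-1/N)\,\Ex\,h(\emptyset)\le N^{-K/D}.
\]
Thus $\sum_nH(A_n)\ge B\,\Ex\,h(\emptyset)\ge B/\Phi(K/D)$.
\end{proof}

\subsection{Achievability Scheme}
We apply the scheme of Section~\ref{sec:scheme} to the partition construction of~\cite{HES,EH}.

\begin{lemma}
Let $J=\lceil K/D\rceil$, and let $N^J$ divide $T$. If $R=0$, or if $R\mid D$ and $q\ge D/R+1$, there is an IPLC protocol of rate at least $\Phi(J)$ under either cost.
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_J$ be the standard basis of $E$. If $R=0$, split $[K]$ into $J$ \emph{blocks} of size $D$. Otherwise, split it into $J-2$ blocks of size $D$ and $D/R+1$ \emph{groups} of size $R$, and give the groups distinct labels $\omega_j\in\F_q$. Let $\gamma_i=e_k$ for $i$ in block $k$, and $\gamma_i=e_{J-1}+\omega_je_J$ for $i$ in group $j$.

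Define a random $D$-set $C$ as follows. Each block has probability $D/K$. For each group $j$, the union of the other groups has probability $R/K$. These probabilities sum to $1$, and $\Pr(i\in C)=D/K$ for every $i$. In each case $C=\{i:c(\gamma_i)\ne0\}$ for a functional $c$: take $c(z)=z_k$ for block $k$, and $c(z)=z_J-\omega_jz_{J-1}$ for the union that omits group $j$.

The user draws $C$ independently of $(W,V)$, and then a uniform permutation $\pi$ of $[K]$ subject to $\pi(W)=C$. The vectors $\gamma_{\pi(1)},\dots,\gamma_{\pi(K)}$ and the functional $c$ satisfy~\eqref{eq:support}, and the user runs the scheme with them. Lemma~\ref{lem:scheme} gives the rate and recoverability.

Since $W$ is uniform, $\pi$ is uniform over all permutations given $C$, and so it is independent of $C$. The query $Q_n$ is a function of $\pi$ and $(\lambda_1,\dots,\lambda_K,L_n)$. By Lemma~\ref{lem:scheme}(iii), the latter tuple is independent of $(C,\pi)$. Given $\pi$ and this tuple, the event $\{i\in W\}=\{\pi(i)\in C\}$ therefore has probability $D/K$, which proves individual privacy.
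\end{proof}

\subsection{Counterexample}
We now prove part~(c). Here $R=1$ divides $D=2$, and the parameters are those of \cite[Example~2]{EH}. The protocol is a subset-sum scheme in the style of~\cite{CGKS}. It saves download through empty queries, as in~\cite{TSC}, and weights the queries nonuniformly, as in~\cite{WHS}.

\begin{lemma}
For $(N,K,D)=(2,5,2)$, $q=2$, and every $T$, there is an IPLC protocol with sum cost at most $5T/3+2$.
\end{lemma}

\begin{proof}
Let $W=\{a,b\}$, so that $Z=X_a+X_b$. A query is a set $U\subseteq[5]$, and its answer is $\sum_{i\in U}X_i$. The user picks one of the following pairs and sends its two sets to the two servers in uniformly random order:
\begin{itemize}
\item with probability $1/3$, the sets $\emptyset$ and $W$;
\item with probability $1/2$, the sets $S$ and $S\cup W$, where $S$ is a uniform $2$-subset of $[5]\setminus W$;
\item with probability $1/6$, the sets $[5]\setminus\{a\}$ and $[5]\setminus\{b\}$.
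\end{itemize}
The two sets always have symmetric difference $W$, so $A_1+A_2=Z$. For either server,
\[
\Pr(Q_n=U\mid W)=
\begin{cases}
1/6,& U=\emptyset\text{ or }U=W,\\
1/12,& |U|=2\text{ and }U\cap W=\emptyset,\\
1/12,& |U|=4,\\
0,&\text{otherwise.}
\end{cases}
\]
If $|U|\in\{0,4\}$, this does not depend on $W$, so the query reveals nothing. If $|U|=2$, then given $Q_n=U$, the support is $U$ with probability $2/5$, and it is each of the three pairs disjoint from $U$ with probability $1/5$. An index outside $U$ lies in two of these three pairs. So every index lies in $W$ with conditional probability $2/5=D/K$, which is individual privacy.

Finally, $A_n=0$ when $Q_n=\emptyset$, an event of probability $1/6$. Conditioning on whether it occurs gives $H(A_n)\le1+5T/6$.
\end{proof}

Here $B=T$, so under either cost the rate is at least $T/(5T/3+2)$. This exceeds $4/7$ for $T>24$ and tends to $3/5$. The proof of Theorem~\ref{thm:ind} is complete.

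\section{Example}
We illustrate the JPLC protocol on the instance of \cite[Example~1]{EH}.

\begin{example}
Let $N=2$, $K=3$, $D=2$, $q=3$, and $Z=X_1+2X_3$. Then $J=2$ and $T=4$. With $(\omega_1,\omega_2,\omega_3)=(0,1,2)$, we have $P(t)=t-1$ and $c(z)=z_2-z_1$. Take $u=(0,1)$, and note that $E_0$ is spanned by $f=(1,1)$.

Step~1 gives $\lambda_1=\lambda_3=2$. Suppose that $\lambda_2=1$ is drawn. Then
\[
g_1=u+2f,\qquad g_2=f,\qquad g_3=2u+2f.
\]
The coefficients of $u$ are those of $Z$, and the coefficients of $f$ give the interference $Y=2X_1+X_2+2X_3$.

In Step~2, let $x(1),\dots,x(4)$ be the coordinates of $x\in\F_3^4$ in a secret random basis, with pieces $x[n,0]=x(n)$ and $x[n,1]=x(n+2)f$. Then
\begin{align*}
L_1(x)&=\bigl(x(1),\ x(3)f+x(2)u,\ x(4)\,u\wedge f\bigr),\\
L_2(x)&=\bigl(x(2),\ x(4)f+x(1)u,\ x(3)\,u\wedge f\bigr).
\end{align*}
To its server, each of these maps is a uniformly random invertible $4\times4$ matrix. The answers are
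\begin{align*}
A_1&=\bigl(Y(1)f+Z(1)u,\ (Z(3)-Y(2))\,u\wedge f\bigr),\\
A_2&=\bigl(Y(2)f+Z(2)u,\ (Z(4)-Y(1))\,u\wedge f\bigr).
\end{align*}
The first components give $Z(1)$, $Z(2)$, $Y(1)$, and $Y(2)$. The second components then give $Z(3)$ and $Z(4)$. Six downloaded symbols yield four symbols of the demand, so the rate is $2/3=\Phi(2)$.
\end{example}

\begin{thebibliography}{99}

\bibitem{EH}
N.~Esmati and A.~Heidarzadeh, ``Multi-server private linear computation with joint and individual privacy guarantees,'' arXiv:2108.09271, 2021.

\bibitem{KS}
F.~Kazemi and A.~Sprintson, ``Multi-server private linear transformation with joint privacy,'' arXiv:2108.09843, 2021.

\bibitem{CWJ}
Z.~Chen, Z.~Wang, and S.~A. Jafar, ``The capacity of $T$-private information retrieval with private side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~8, 2020.

\bibitem{SJPC}
H.~Sun and S.~A. Jafar, ``The capacity of private computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, 2019; arXiv:1710.11098.

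\bibitem{OLRK}
S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``Private function computation for noncolluding coded databases,'' arXiv:2003.10007, 2020.

\bibitem{Gholami}
A.~Gholami, K.~Wan, T.~Jahani-Nezhad, H.~Sun, M.~Ji, and G.~Caire, ``Fundamental limits of multi-message private computation,'' arXiv:2305.05332, 2023.

\bibitem{MM}
M.~Mirmohseni and M.~A. Maddah-Ali, ``Private function retrieval,'' arXiv:1711.04677, 2017.

\bibitem{LG}
S.~Li and M.~Gastpar, ``Converse for multi-server single-message PIR with side information,'' in \emph{Proc. CISS}, 2020; arXiv:1809.09861.

\bibitem{WHS}
N.~Wang, A.~Heidarzadeh, and A.~Sprintson, ``A new approach to harnessing side information in multi-server private information retrieval,'' in \emph{Proc. IEEE ISIT}, 2024; arXiv:2401.16628.

\bibitem{SJPIR}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp.~4075--4088, 2017.

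\bibitem{HKS}
A.~Heidarzadeh, F.~Kazemi, and A.~Sprintson, ``Capacity of single-server single-message private information retrieval with private coded side information,'' in \emph{Proc. IEEE ISIT}, 2019, pp.~1662--1666.

\bibitem{SJT}
H.~Sun and S.~A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, pp.~2361--2370, 2018.

\bibitem{DLW}
I.~Duursma, X.~Li, and H.-P. Wang, ``Multilinear algebra for distributed storage,'' arXiv:2006.08911, 2020.

\bibitem{STXZ}
R.~Sun, R.~Tao, J.~Xu, and Y.~Zhang, ``A disguise-and-squeeze PIR scheme for the MDS-TPIR setting and beyond,'' arXiv:2603.10769, 2026.

\bibitem{Lang}
S.~Lang, \emph{Algebra}, rev. 3rd ed. Springer, 2002.

\bibitem{Russo}
L.~Russo, ``On the critical percolation probabilities,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~56, pp.~229--237, 1981.

\bibitem{HES}
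A.~Heidarzadeh, N.~Esmati, and A.~Sprintson, ``Single-server private linear transformation: The individual privacy case,'' arXiv:2106.05222, 2021.

\bibitem{CGKS}
B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, pp.~965--981, 1998.

\bibitem{TSC}
C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, pp.~7613--7627, 2019.

\end{thebibliography}

\end{document}
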